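# Linear Response and a Sharp Threshold for Computing Correlations Between Distant Nodes

Claude

*Autonomous unpublished manuscript*

**Keywords:** Linear Response, Belief Propagation, Ising Model, Computational Phase Transition

## Abstract

Linear response estimates the covariance of two distant nodes of a graphical model by differentiating belief propagation. Such covariances are usually exponentially small, so the meaningful goal is small relative error. We locate the threshold at which this becomes intractable for attractive binary models with bounded local fields, coupling $\beta$ and maximum degree $\Delta$. If $(\Delta-1)\tanh\beta<1$, a propagation algorithm with logarithmic memory computes every covariance to relative error $\varepsilon$ in deterministic polynomial time. If $(\Delta-1)\tanh\beta>1$, approximation even within a factor $\exp(n^{0.99})$ is NP-hard. The same dichotomy holds for the hard-core model on bipartite graphs. We also prove a relative error bound for the original linear response algorithm on graphs without short cycles.

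## 1 Introduction

Belief propagation (BP) estimates the marginals of single nodes and of neighboring pairs. To reach distant pairs, Welling and Teh [16] differentiated the BP marginals with respect to the node potentials and computed the derivatives by passing "super-messages". This linear response (LR) estimate is exact on trees. It remained unclear how accurate it is on graphs with cycles, and whether any efficient method can be accurate there.

The difficulty is that correlations typically decay exponentially with distance. An additive guarantee is then met by declaring distant nodes independent. Sampling and approximate counting do no better, because a covariance is a tiny difference of two much larger numbers.

The closest earlier work on relative error is by Goldberg and Jerrum [9]. They gave a randomized approximation scheme for the ferromagnetic Ising model *without fields*, where the means vanish and nothing has to be subtracted. They also showed that for antiferromagnets even the sign of a covariance is #P-hard. This leaves attractive models with fields. That is the relevant case for inference, since evidence enters through the fields.

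We show that this case has a computational phase transition at the uniqueness threshold of the regular tree. Below it, LR with a suitable memory is a deterministic fully polynomial approximation scheme. The algorithm needs only bounded susceptibility, so on the cubic lattices it works up to the true critical temperature. Above the threshold the problem is NP-hard.

The second statement differs from what is known about partition functions. There, NP-hardness has relied on repulsive interactions on non-bipartite graphs [12, 13, 8] or on a global constraint [4]. For attractive binary models the known barrier is #BIS-hardness [2], and a subexponential algorithm exists [10]. A single covariance of such a model can nevertheless encode satisfiability.

Section 2 introduces the models, and section 3 expands the exact response over paths. Section 4 derives and analyzes the propagation algorithm, and section 5 applies the analysis to ordinary BP. Section 6 proves hardness, section 7 treats the hard-core model, and section 8 lists what remains open.

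## 2 Attractive Pairwise Models

Let $G$ be a graph with $n$ nodes, maximum degree at most $\Delta$ and graph distance $d$. For $x\in\{\pm1\}^n$ let

$$P(x)\propto\exp\Big(\sum_{ij\in E}J_{ij}x_ix_j+\sum_ih_ix_i\Big),\qquad 1/B\le J_{ij}\le B,\quad |h_i|\le B. \tag{1}$$

We want the covariance $C_{uv}$ of $x_u$ and $x_v$. Define the *effective field* $H_u=\operatorname{artanh}\langle x_u\rangle$ and the *response*

$$R_{uv}=\frac{\partial H_u}{\partial h_v}=C_{uv}\cosh^2H_u=\tfrac12\big(\langle x_v\mid x_u=1\rangle-\langle x_v\mid x_u=-1\rangle\big). \tag{2}$$

In sections 3–5 we assume that the zero-field susceptibility is at most some $\chi\ge2$:

$$\sum_v\langle x_ux_v\rangle_{h=0}\le\chi\qquad\text{for all }u. \tag{3}$$

This holds with $\chi$ independent of $n$ if all $J_{ij}\le\beta$ and $(\Delta-1)\tanh\beta<1$ (see section 3). It also holds on subgraphs of $\mathbb Z^k$ if all $J_{ij}\le\beta<\beta_c(\mathbb Z^k)$ [1].

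A special case of the inequality of Ding, Song and Sun [7, Theorem 1.1] says that $R_{uv}\le\langle x_ux_v\rangle_{h=0}$ for all fields. By Griffiths' inequality, deleting nodes can only decrease the right side. Hence

$$\sum_vR_{uv}\le\chi\quad\text{on every induced subgraph, with arbitrary real fields.} \tag{4}$$

In sections 3–5, "constant" means depending only on $\Delta$, $B$ and $\chi$.

## 3 Linear Response as a Sum over Paths

In a walk $\gamma=(\gamma_0,\dots,\gamma_k)$, step $t$ leads from $\gamma_{t-1}$ to $\gamma_t$. A *path* is a walk without repeated nodes.

Fix an ordering of the nodes. The *cavity model* of a path $\gamma$ is obtained by deleting $\gamma_0,\dots,\gamma_{k-1}$. Each deleted $\gamma_t$ adds to the field of a surviving neighbor $j$ the amount $+J_{\gamma_tj}$ if $j<\gamma_{t+1}$, and $-J_{\gamma_tj}$ if $j>\gamma_{t+1}$. Let $h(\gamma)$ and $H(\gamma)$ be the field and the effective field of $\gamma_k$ in this model.

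Write $e^{2H(\gamma)}$ as a ratio of two partition functions. Switch the fields that $\gamma_k$ exerts on its neighbors from $-J$ to $+J$, one at a time and in increasing order. The ratio telescopes into Weitz's recursion [15],

$$H(\gamma)=h(\gamma)+\sum_{j:\ \gamma j\text{ a path}}f_{\gamma_kj}\big(H(\gamma j)\big),\qquad f_{ij}(H)=\tfrac12\log\frac{\cosh(H+J_{ij})}{\cosh(H-J_{ij})}. \tag{5}$$

Give the last step of $\gamma$, with coupling $J$, the weight

$$a(\gamma)=f'\big(H(\gamma)\big)=\frac{\sinh2J}{\cosh2J+\cosh2H(\gamma)}\le\tanh J,$$

and let $w(\gamma)=\prod_{t=1}^ka(\gamma_0,\dots,\gamma_t)$. Differentiating (5) gives the following expansion, which is due to Chen, Liu and Vigoda [6]:

$$R_{uv}=\sum_{\text{paths }\gamma:\,u\to v}w(\gamma). \tag{6}$$

Counting paths in (6) proves (3) when $(\Delta-1)\tanh\beta<1$.

The weight of an *extension* of $\gamma$ is the product of the weights of the added steps. Put $\theta=1-1/\chi$, and fix an integer $\ell_0$ with $\chi\theta^{\ell_0}\le1/4$. For an even integer $r\ge4$ put $\kappa=4\Delta B\chi\theta^{r/2-1}$.

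**Lemma 1**

*(a) There is a constant $a_0>0$ with $a_0\le a(\gamma)\le1$.*

*(b) The extensions of any path by at least $\ell$ steps have total weight at most $\chi\theta^\ell$.*

*(c) Suppose two paths $\gamma,\gamma'$ share a final segment of at least one step, and all their other nodes are at distance more than $r/2$ from the endpoint. Then $|\log a(\gamma)-\log a(\gamma')|\le\kappa$.*

*(d) $H(\gamma)$ can be computed within $\delta$ in time polynomial in $1/\delta$ and the length of $\gamma$.*

**Proof:** Part (a) follows from $|H(\gamma)|\le(\Delta+1)B$.

For (b), call the total $T_\ell$. By (4) and (6), $T_0\le\chi$ for every path. Splitting an extension after $\ell$ steps gives $T_\ell\le\chi(T_\ell-T_{\ell+1})$, so $T_{\ell+1}\le\theta T_\ell$. This argument is valid on every induced subgraph, with arbitrary fields.

For (c), restrict the cavity model to the ball of radius $s$ around the endpoint, and call the resulting effective field $H^{[s]}(\gamma)$. Let $H^*$ be its value after adding any fields in $[-\Delta B,\Delta B]$ at distance exactly $s$. By (6) and (b), the derivatives with respect to these fields are nonnegative and always sum to at most $\chi\theta^s$. Therefore

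$$|H^*-H^{[s]}(\gamma)|\le\Delta B\chi\theta^s. \tag{7}$$

Conditioning on the spins outside the ball shows that $\tanh H(\gamma)$ is an average of values $\tanh H^*$. So (7) also holds with $H(\gamma)$ in place of $H^*$. For $s=r/2-1$ the restricted models of $\gamma$ and $\gamma'$ coincide. Since $\log f'$ is 2-Lipschitz, (c) follows.

For (d), unroll (5) for $\ell_0$ levels. This expresses $H(\gamma)$ as a function of a bounded number of deeper effective fields, with bounded second derivatives. At the true values its gradient has $\ell^1$ norm at most $1/4$, by (b). Hence the maximum error is halved every $\ell_0$ levels, once it is below a suitable constant. By (7), that constant accuracy is achieved by enumeration in a ball of constant radius. Start from such values at depth $O(\log(1/\delta))$. $\square$

A different route to estimates like (d) appears in [5].

## 4 A Propagation Algorithm with Memory

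The sum (6) cannot be truncated at logarithmic length, since $u$ and $v$ may be much farther apart than that. Moreover, the weight of a step depends on the whole past. We show that a logarithmic amount of the past suffices.

### 4.1 The Super-Messages

Let $c=(\log2)/\ell_0$. Choose a constant $\rho\le1/2$, the reciprocal of an integer, such that

$$\rho\big(1+4\log(1/a_0)\big)\le c/2. \tag{8}$$

Put $\nu=6/\rho^5$, $M=\rho^{-\nu}r$ and $M'=M/\rho$. We always take $r$ large enough that $r\ge\ell_0$ and $e^{2\kappa\ell_0}\le2$.

Call a walk *admissible* if

- $\gamma_s\ne\gamma_t$ whenever $0<t-s\le M$, and
- $d(\gamma_s,\gamma_t)>r$ whenever $M<t-s\le M'$.

Write $\gamma^M$ for the last $M$ steps of $\gamma$, or all of $\gamma$ if it is shorter. Choose approximate step weights $\tilde a(\gamma)\in(0,1]$ that depend only on $\gamma^M$ and satisfy

$$|\log\tilde a(\gamma)-\log a(\gamma^M)|\le\kappa. \tag{9}$$

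Fix the target $v$. There is one super-message $S_\gamma$ for each admissible walk of at most $M'$ steps. The super-messages start at zero and are updated in parallel:

$$S_\gamma\leftarrow\mathbf 1[\gamma\text{ ends at }v]+\sum_{j:\ \gamma j\text{ admissible}}\tilde a(\gamma j)\,S_{(\gamma j)^{M'}}. \tag{10}$$

After $N+1$ rounds, $S_{(u)}$ is the total weight of the admissible walks from $u$ to $v$ with at most $N$ steps.

We must therefore compare two *systems*: paths with weights $a$, and admissible walks with weights $\tilde a$. Define

$$\operatorname{lag}(t)=t-\min\{s\le t:\ d(\gamma_s,\gamma_t)\le r\},$$

and call a walk *direct* if all its lags are at most $M$. The two systems contain the same direct walks. On these, the two weights of a step agree within $e^{\pm2\kappa}$, by (9) and lemma 1(c).

In either system, with $A=4\chi$,

$$\text{the extensions of a walk by exactly }\ell\text{ steps have total weight at most }Ae^{-c\ell}. \tag{11}$$

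For paths this is lemma 1(b). For admissible walks, note that an admissible extension of $\gamma^M$ by $\ell\le\ell_0$ steps has at most $M'$ steps in all, so it is direct. Such extensions thus weigh at most $2\chi\theta^\ell$, which is at most $1/2$ when $\ell=\ell_0$. Iterating gives (11).

### 4.2 Removing Long Loops

A walk that is not direct contains a long loop that nearly closes. By (11), cutting out this loop should gain an exponential factor. However, later steps that run alongside the loop change their weights when it is removed, and this can cancel the gain. We must choose which loops to cut so that few steps are affected.

A *surgery* of $\gamma$ removes the steps in $m\ge1$ disjoint intervals $(s_i,t_i]$. It replaces each interval by a *connector*, a walk from $\gamma_{s_i}$ to $\gamma_{t_i}$ that may have no steps. We require that the result $\gamma'$ is a path, and that connector $i$ stays within distance $r/2$ of $\{\gamma_0,\dots,\gamma_{t_i}\}$.

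Let $D=\sum_i(t_i-s_i)$. A retained step $t$ is *exposed* if $t-\operatorname{lag}(t)\le t_i<t$ for some $i$. Lags always refer to $\gamma$. The surgery is *cheap* if

- $D\ge\rho M$ and $mr\le\rho D$,
- the connectors have at most $\rho D$ steps in total, and
- at most $3\rho D$ steps are exposed.

**Lemma 2** *In either system, a walk that is not direct has a cheap surgery. For admissible walks it can be chosen so that all retained steps have lag at most $M$.*

**Proof:** We first describe how to *scan* a window $(p,q]$ at threshold $\eta$. Start at its last step and move backward while $t>p$. If $\operatorname{lag}(t)>\eta$, mark the interval $(t-\operatorname{lag}(t),t]$ and move to $t-\operatorname{lag}(t)$. Otherwise move to $t-1$. The marked intervals are disjoint and longer than $\eta$. They cover every step in the window whose lag exceeds $\eta$.

Given $m_0$ marked intervals, replace each by a shortest path between its ends. This path has at most $r$ steps and stays within $r/2$ of its two ends. Then erase loops in order of appearance, obtaining a path $\gamma'$. Let $(s_i,t_i]$ be the maximal intervals of steps of $\gamma$ that were marked or erased.

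If $(s_i,t_i]$ contained no marked interval, its connector would have no steps, so $\gamma_{s_i}=\gamma_{t_i}$. This will be impossible in both cases below. We then have a surgery with $m\le m_0$ and at most $m_0r$ connector steps.

*Admissible walks.* Scan the whole walk at threshold $M$. If $\gamma_{s_i}=\gamma_{t_i}$ then $\operatorname{lag}(t_i)>M$, so step $t_i$ is marked, as required. An admissible walk has no lag in $(M,M']$, so each marked interval is longer than $M/\rho$. Thus $D>M$ and $m_0r\le m_0M\le\rho D$. Retained steps have lag at most $M$, so at most $mM\le\rho D$ of them are exposed.

*Paths.* Here $\gamma_{s_i}\ne\gamma_{t_i}$ automatically. Let $L>M$ be the largest lag, attained at step $p$. With $T=2/\rho^3$, consider the windows

$$I_j=\big(p+2(j-1)L,\ p+2jL\big],\qquad 1\le j\le T+1.$$

Together they contain at most $6L/\rho^3$ steps. So one of the $\nu$ ranges $(\rho^{i+1}L,\rho^iL]$, $0\le i<\nu$, contains the lags of at most $\rho^2L$ of these steps. Call this range $(\rho\eta,\eta]$, and note that $r\le\rho\eta$. Let $o_j$ count the steps in $I_j$ with lag greater than $\eta$.

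If $o_1\le\rho L$, mark only $(p-L,p]$ and put $q=p$.

If $o_1>\rho L$, then some $j\le T$ satisfies $o_{j+1}\le\rho(o_1+\dots+o_j)$. Otherwise every $o_j$ would exceed $\rho^2L$, giving $o_{T+1}>\rho^3TL=2L$, which is impossible. Put $q=p+2jL$ and scan $(p,q]$ at threshold $\eta$. Then $D\ge o_1+\dots+o_j$.

In both cases $D\ge\rho L$ and $m_0\le D/\eta$, so $m_0r\le\rho D$. Also, at most $\rho D$ steps in $(q,q+2L]$ have lag greater than $\eta$.

Every $t_i$ is at least $p$. The node $\gamma_{t_i}$ lies on an inserted shortest path, so it is within $r$ of $\{\gamma_0,\dots,\gamma_q\}$. Since no lag exceeds $L$, this gives $t_i\le q+L$. All exposed steps therefore lie in $(p,q+2L]$, and we count them by lag.

- Those with lag at most $\rho\eta$ come within $\rho\eta$ steps after some $t_i$. There are at most $m\rho\eta\le\rho D$.
- Those with lag in $(\rho\eta,\eta]$ number at most $\rho^2L\le\rho D$.
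- Those with lag greater than $\eta$ are unmarked, so they lie in $(q,q+2L]$. There are at most $\rho D$.

The surgery is cheap. $\square$

**Lemma 3** *Suppose $\kappa N\le1$ and $e^r\ge2A(N+1)^3$. In either system, the walks from $u$ to $v$ that have at most $N$ steps and are not direct have total weight $O(e^{-cr/2})R_{uv}$.*

**Proof:** Apply lemma 2 to each such walk $\gamma$, obtaining a path $\gamma'$.

Let $t$ be a retained step that is not exposed. Both walks contain the segment $\gamma_{t-\operatorname{lag}(t)},\dots,\gamma_t$. All earlier nodes of $\gamma$ are at distance more than $r$ from $\gamma_t$, so all earlier nodes of $\gamma'$ are at distance more than $r/2$. By lemma 1(c) and (9), the weight of this step in $\gamma$ is at most $e^{2\kappa}$ times its exact weight in $\gamma'$.

For exposed steps and connector steps use lemma 1(a). The weight of $\gamma$ is then at most

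$$e^{2\kappa N}a_0^{-4\rho D}\,w(\gamma')\prod_{i=1}^m(\text{weight in }\gamma\text{ of the }i\text{th removed piece}).$$

Fix $\gamma'$, $m$, the positions of the connectors in $\gamma'$, and the lengths of the removed pieces. Then $\gamma$ is determined by its removed pieces. Summing over them from last to first with (11) bounds the sum of the products by $A^me^{-cD}$.

There are at most $(N+1)^{3m}$ choices of positions and lengths, and

$$\sum_{1\le m\le\rho D/r}\big(A(N+1)^3\big)^m\le e^{\rho D}.$$

By (6) and (8), the total is at most $e^2R_{uv}\sum_{D\ge\rho M}e^{-cD/2}$. Finally, $\rho M\ge r$. $\square$

### 4.3 Accuracy and Complexity

**Theorem 1** *Assume (1) and (3). Given $v$, $d_0\ge1$ and $0<\varepsilon\le1/2$, the updates (10) yield every $C_{uv}$ with $d(u,v)\le d_0$ within a factor $e^{\pm\varepsilon}$, using $n(d_0/\varepsilon)^{O(1)}$ operations. In particular, the whole covariance matrix has a deterministic fully polynomial approximation scheme with entrywise relative error.*

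**Proof:** A shortest path shows that $R_{uv}\ge a_0^{d_0}$. By (11), there is $N=O(d_0+\log(1/\varepsilon))$ such that walks longer than $N$ weigh at most $\varepsilon R_{uv}/10$ in either system.

Now take $r=O(\log(N/\varepsilon))$ so large that $2\kappa N\le\varepsilon/10$ and lemma 3 gives a bound of $\varepsilon R_{uv}/10$. The remaining walks are direct, and their two weights agree within $e^{\pm\varepsilon/10}$. Thus $S_{(u)}$ is within $e^{\pm\varepsilon/2}$ of $R_{uv}$ after $N+1$ or more rounds. Compute $H_u$ within $\varepsilon/4$ and use (2).

There are $n\Delta^{O(M')}$ super-messages, and $M'=O(\log(d_0/\varepsilon))$. Lemma 1(d) supplies the weights (9) at polynomial cost. The updates only add and multiply nonnegative numbers, so floating point numbers with $O(\log(N/\varepsilon))$ bits suffice. For the whole matrix take $d_0=n$. Nodes in different components have covariance zero. $\square$

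## 5 The Bethe Approximation

For the model (1), a BP fixed point satisfies

$$H_{j\to i}=h_j+\sum_{k\sim j,\,k\ne i}f_{jk}(H_{k\to j}),\qquad H_u^{\mathrm{BP}}=h_u+\sum_{j\sim u}f_{uj}(H_{j\to u}).$$

The super-messages of [16] are the linearization of these equations in $h_v$. Their parallel iteration from zero sums over non-backtracking walks from $u$ to $v$, giving a step from $i$ to $j$ the weight $f'_{ij}(H_{j\to i})$. Dividing by $\cosh^2H_u^{\mathrm{BP}}$ gives the estimate $C^{\mathrm{LR}}_{uv}$.

**Theorem 2** *Assume (1) and (3). There is a constant $g_0$ with the following property. If $d_0\ge1$, $0<\varepsilon\le1/2$ and $G$ has girth at least $g_0\log(d_0/\varepsilon)$, then at any BP fixed point this iteration converges, and*

$$e^{-\varepsilon}\le C^{\mathrm{LR}}_{uv}/C_{uv}\le e^{\varepsilon}\qquad\text{whenever }d(u,v)\le d_0.$$

**Proof:** Choose $r$ as in theorem 1, and $g_0$ so that the girth exceeds $M'+r$. Then the admissible walks are exactly the non-backtracking walks, because any other violation of admissibility produces a cycle of length at most $M'+r$.

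Let $\gamma$ be admissible and end with the step from $i$ to $j$. Restrict the cavity model of $\gamma^M$ to the ball of radius $s=r/2-1$. By the girth bound, the component of $j$ is the depth-$s$ tree hanging from $j$ away from $i$, with its original fields.

The message $H_{j\to i}$ is the effective field on this same tree, with additional fields in $[-\Delta B,\Delta B]$ at depth $s$. By (7), the weights $\tilde a(\gamma)=f'_{ij}(H_{j\to i})$ satisfy (9). Likewise $|H_u^{\mathrm{BP}}-H_u|\le\kappa/2$. Convergence follows from (11), and accuracy from the proof of theorem 1. $\square$

For example, on graphs of logarithmic diameter, girth of order $\log\log n$ already makes the algorithm of [16] accurate within 1% for all pairs at once.

## 6 Hardness Above the Threshold

Fix $\Delta\ge3$ and $\beta,h>0$, with $e^{2\beta}$ and $e^{2h}$ rational and $(\Delta-1)\tanh\beta>1$. The symbols of this section are independent of those of section 4.

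A covariance is carried by fluctuations that connect the two nodes. In an attractive model the cheapest configuration is easy to find. We will show that the cheapest *connecting* fluctuation is not.

### 6.1 An Attractive Energy

Take a 3-CNF formula with $k$ variables and $m$ clauses. We introduce a vector $z$ of $n_0$ variables with values in $\{0,1\}$:

- junctions $y_{ij}$, for $0\le i\le m$ and $0\le j\le k$;
- for each literal $l\in\{1,2,3\}$ of clause $i$, a *room* consisting of a door $g_{il}$ and copies $w_{ilj}$, $0\le j\le k$.

The junctions and copies with last index $j$ form *wire $j$*. Wires $1,\dots,k$ will carry a truth assignment, and wire $0$ will carry the correlation.

Put $\Lambda=4k+5$, $s_{ij}=\sum_lw_{ilj}$ and $\phi(y,s)=y+s-2ys$. Let $\pi_{il}=g_{il}(1-w_{ilj})$ if literal $l$ of clause $i$ is variable $j$, and $\pi_{il}=w_{ilj}$ if it is the negation of variable $j$. Define $\mathcal E=\sum_{i=1}^m\mathcal E_i$, where

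$$\mathcal E_i=\Lambda\sum_l\Big(g_{il}+2\sum_jw_{ilj}(1-g_{il})\Big)+\sum_j\big(\phi(y_{i-1,j},s_{ij})+\phi(y_{ij},s_{ij})\big)+\sum_l\pi_{il}.$$

All products of two variables have nonpositive coefficients, so

$$\mathcal E(z)+\mathcal E(z')\ge\mathcal E(z\vee z')+\mathcal E(z\wedge z'). \tag{12}$$

In the interaction graph, the rooms of any one clause separate $y_{00}$ from $y_{m0}$. A room is *active* if one of its variables is 1. We call $z$ *open* if every clause has an active room.

**Lemma 4** *The energy is a nonnegative integer, and $\mathcal E(0)=0$. Open configurations have energy at least $m\Lambda$. This value is attained by an open configuration if and only if the formula is satisfiable.*

**Proof:** We have $\phi(y,s)=|y-s|$ for $s\le1$, and $\phi\ge-2$ always. If clause $i$ has no active room, then $\mathcal E_i\ge0$. If it has two or more, then $\mathcal E_i\ge2\Lambda-4(k+1)=\Lambda+1$.

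If it has exactly one active room $l$, then $\mathcal E_i\ge\Lambda$. Equality holds exactly when $g_{il}=1$, $y_{i-1,j}=w_{ilj}=y_{ij}$ for all $j$, and these values make literal $l$ true. Equality for all clauses thus means that the wires carry a single satisfying assignment. $\square$

### 6.2 Reducing the Degree

We use a gadget of the type introduced by Sly [12], in the following form.

*There is an efficiently approximable $\mu\in(0,1)$ and a randomized algorithm, polynomial in $t$ and $1/\delta$, that outputs a graph of maximum degree at most $\Delta$ with $t$ terminals of degree at most $\Delta-1$. With probability at least $3/4$, the law of the terminals at coupling $\beta$ and zero field is pointwise within a factor $1\pm\delta$ of*

$$Q=Q_++Q_-,\qquad Q_s(\tau)=\frac12\prod_{i=1}^t\frac{1+\mu s\tau_i}{2}.$$

This is [2, Lemma 9] for the zero-field antiferromagnetic Ising model. Flip the spins on one side of their bipartite gadget, and keep the terminals on the other side. Their two terminal probabilities $q^\pm$ sum to one by spin-flip symmetry.

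We build a network from $n_b$ copies of one gadget, called *blocks*. Each terminal receives one edge to another block, or receives a field $\pm h$, or is left *free*.

In the *ideal law* $\hat P$, each block is replaced by a hidden spin $s$ and its terminals, with weight $Q_s(\tau)$. Summing out the terminals, each edge couples two hidden spins with strength $J_*=\operatorname{artanh}(\mu^2\tanh\beta)$. Each field acts on a hidden spin with strength $\pm\operatorname{artanh}(\mu\tanh h)$. Given the hidden spins, the free terminals are independent with means $\mu s$.

We take $\delta=\delta_0/n_b$, where $\delta_0\le1/24$ is a small constant depending on $\mu$. The true and ideal laws of the terminals then agree pointwise within $e^{\pm3\delta_0}$.

Up to an additive constant, $\mathcal E$ is a sum of terms $\alpha|z_a-z_b|$. Here $\alpha$ is a positive multiple of $1/2$, and $z_b$ is either a variable or a constant $0$ or $1$. Identify $z$ with the hidden spin $2z-1$, and build the network as follows.

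- Each variable has a central block with $W$ free terminals, called *probes*.
- For each term containing the variable, a chain of $L$ blocks, called a *leg*, is attached to its central block. Consecutive blocks are joined by $W$ edges.
- Each occurrence of a constant has its own *anchor* block, with $W$ fields of the corresponding sign.
- Each term joins the tips of its two legs, or its leg and its anchor, by $2\alpha K_0$ edges.
- The nodes $u$ and $v$ are further free terminals in the central blocks of $y_{00}$ and $y_{m0}$.

Call the hidden spins *rigid* if they are constant on the blocks of each variable and all anchors have their intended values. Conditional on rigidity, $z$ has law proportional to $e^{-K\mathcal E(z)}$ under $\hat P$, where $K=4J_*K_0$.

We may assume $n_0$ is large. Choose the integer $K_0$ so that $4n_0\le K\le5n_0$. Put $\omega=e^{-K(m\Lambda+1)}$, and choose $L$ with $2^{-L}\le\omega$. Finally choose $W$ so that

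$$\hat P(\text{not rigid})\le\omega,\qquad n_0e^{-\mu^2W/2}\le\omega.$$

A violation of rigidity costs a factor $e^{-\Omega(W)}$, while $n_b$ and the remaining interactions are polynomially bounded independently of $W$. So all parameters can be taken polynomial in $n_0$.

### 6.3 Bounding the Covariance

Comparing with $\hat P$ is not enough, because the error $\delta$ is vastly larger than $C_{uv}$. The long legs prevent this error from carrying correlation. To prove this we combine a decomposition of the gadget with the exchange argument of disagreement percolation [14].

**Lemma 5** *If the formula is unsatisfiable, then $C_{uv}\le20\cdot4^{n_0}\omega$.*

**Proof:** Write the gadget's terminal law as $(1-\delta)Q(\tau)+\delta F(\tau)Q(\tau)$, where $0\le F\le2$. Give each block a hidden spin $s$ and a status: *sound*, with weight $(1-\delta)Q_s(\tau)$, or *faulty*, with weight $\delta F(\tau)Q_s(\tau)$. Together with the edges and fields, this defines a model whose terminals have exactly the true law.

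Its normalizing constant is at least $(1-\delta)^{n_b}$ times the ideal one. So the probability of hidden spins $\mathbf s$ and faulty set $\mathcal F$ is at most $(3\delta)^{|\mathcal F|}\hat P(\mathbf s)$. In particular, $\mathbf s$ has probability at most $2\hat P(\mathbf s)$.

Take two independent copies of this model. They have $L$ or more faults in total with probability at most $\sum_{j\ge L}(6\delta_0)^j/j!\le\omega$.

Call a block *closed* if it is sound in both copies and has the same hidden spin in both. Let $U$ be the component of the block of $u$ among the blocks that are not closed. It is empty if that block is closed. Exchange between the copies:

- everything on the blocks of $U$,
- the terminal $u$, and
- the terminals of closed blocks that are joined by an edge to $U$.

This is an involution that preserves $U$. It also preserves the weight. Indeed, each edge has both ends exchanged or neither, and a closed block has the same product weight in both copies.

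If the block of $v$ is not in $U$, the exchange reverses the sign of $(x_u-x_u')(x_v-x_v')$. Hence

$$C_{uv}=\tfrac12\,\mathbb E\big[(x_u-x'_u)(x_v-x'_v)\big]\le2\Pr(\text{the block of }v\text{ is in }U).$$

Suppose this event occurs with fewer than $L$ faults, and both copies are rigid with values $z,z'$. For each clause, a path in $U$ from the block of $u$ to that of $v$ contains a whole leg of a variable in one of the clause's rooms. Some block of this leg is sound in both copies. It is not closed, so $z$ and $z'$ differ at that variable.

Thus $z\vee z'$ is open. By (12) and lemma 4, $\mathcal E(z)+\mathcal E(z')\ge m\Lambda+1$. Since $\mathcal E(0)=0$, a rigid configuration $z$ has ideal probability at most $e^{-K\mathcal E(z)}$. Each of the at most $4^{n_0}$ pairs therefore has probability at most $4\omega$. Adding the cases of many faults and of a non-rigid copy gives $C_{uv}\le2(\omega+4\omega+4\cdot4^{n_0}\omega)$. $\square$

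**Lemma 6** *If the formula is satisfiable, then $C_{uv}\ge\frac{\mu^2}{8}\,2^{-n_0}e^K\omega$.*

**Proof:** Fix a satisfying assignment and one true literal in each clause. These give two open configurations $z^0,z^1$ of energy $m\Lambda$, in which wire 0 carries 0 or 1 respectively. Put

$$p=2^{-n_0}e^K\omega,\qquad \xi=2\omega/p=2^{n_0+1}e^{-K}.$$

Let $\mathcal A$ be the event that the hidden spins are rigid and agree with $z^0$ off wire 0. Since $\mathcal E\ge0$, we have $\hat P(\mathcal A)\ge2(1-\omega)p\ge p$. By the proof of lemma 4, every configuration in $\mathcal A$ other than $z^0,z^1$ has energy at least $m\Lambda+1$. So, given $\mathcal A$, the ideal law of $(x_u,x_v)$ is within total variation $\xi$ of a law with covariance $\mu^2$.

Let $\tau$ be the values of the probes of the variables off wire 0. Let $\mathcal B$ be the event that, for each such variable, a strict majority of its probes agrees with $z^0$. Hoeffding's inequality gives $\hat P(\mathcal A\triangle\mathcal B)\le2\omega=\xi p$.

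Call $\tau\in\mathcal B$ *good* if $\hat P(\mathcal A^c\mid\tau)\le4\xi$. By Markov's inequality, the good values have ideal probability at least $(1-\xi)p-p/4\ge p/2$. Their true probability is therefore at least $p/4$.

Given $\mathcal A$, the vector $\tau$ is independent of $(x_u,x_v)$ under $\hat P$. For good $\tau$, the true conditional covariance is thus $\mu^2+O(\xi+\delta_0)\ge\mu^2/2$.

By the FKG inequality, all the other conditional covariances are nonnegative. The conditional means of $x_u$ and $x_v$ are increasing in $\tau$, so their covariance is nonnegative too. The law of total covariance gives $C_{uv}\ge\mu^2p/8$. $\square$

**Theorem 3** *Let $\Delta,\beta,h$ be as above, and fix $0<b<1$. Consider models of maximum degree at most $\Delta$ with all couplings equal to $\beta$ and all fields in $\{-h,0,h\}$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial time algorithm approximates $C_{uv}$ within a factor $\exp(n^b)$ with probability at least $3/4$.*

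**Proof:** For large $n_0$, the bounds in lemmas 5 and 6 differ by a factor of at least $\mu^2e^K/(160\cdot8^{n_0})\ge e^{n_0}$.

Take $T$ copies of the network, and join $v$ in each copy to $u$ in the next by an edge. The spins at $u_1,v_1,\dots,u_T,v_T$ form a binary Markov chain, so the responses (2) multiply along it. All single-node probabilities are bounded away from zero, so responses and covariances are comparable.

The response across a new edge lies between two positive constants. Within a copy, the law of $(x_u,x_v)$ is reweighted by bounded single-node factors. This changes its covariance $4(P_{++}P_{--}-P_{+-}P_{-+})$ by a bounded factor. Hence

$$\log C_{u_1v_T}=T\big(\log C_{uv}+O(1)\big).$$

The satisfiable and unsatisfiable cases are now separated by a factor $e^{Tn_0/2}$. For polynomially large $T$ this exceeds $\exp(4n^b)$, where $n$ is the total number of nodes. A separating value can be computed because $J_*$ is efficiently approximable.

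The gadget is valid with probability at least $3/4$, and the success probability of the approximation algorithm can be boosted by taking medians. The algorithm would therefore put 3-SAT in BPP, which implies $\mathrm{NP}=\mathrm{RP}$. $\square$

## 7 The Hard-Core Model on Bipartite Graphs

The hard-core model gives an independent set $I$ probability proportional to $\lambda^{|I|}$. On a bipartite graph, let $x_i=1$ mean "occupied" on the first side and "unoccupied" on the second. The model is then attractive and satisfies the FKG inequality. Its tree threshold is $\lambda_c=(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta$.

**Theorem 4** *Fix $\Delta\ge3$ and a rational $\lambda>0$, and consider bipartite graphs of maximum degree at most $\Delta$. If $\lambda<\lambda_c$, all covariances have a deterministic fully polynomial approximation scheme. If $\lambda>\lambda_c$, the hardness conclusion of theorem 3 holds.*

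**Proof:** Let $\lambda<\lambda_c$. The cavity graph of a path now omits every $\gamma_s$ other than the endpoint, together with the neighbors of $\gamma_s$ that are smaller than $\gamma_{s+1}$. Call a path *legal* if there is no pair $t>s+1$ with $\gamma_t$ adjacent to $\gamma_s$ and $\gamma_t<\gamma_{s+1}$.

For a legal path, let $a(\gamma)$ be the occupation probability of its endpoint in the cavity graph. Weitz's recursion reads

$$\frac{a(\gamma)}{1-a(\gamma)}=\lambda\prod_{j:\ \gamma j\text{ legal}}\big(1-a(\gamma j)\big).$$

All paths from $u$ to $v$ have the same parity, so differentiation gives (6) with the sum taken over legal paths.

Lemma 1(a) follows from the recursion. Part (b) follows as before, since $\sum_vR_{uv}$ is bounded uniformly over graphs of maximum degree at most $\Delta$ [6]. Parts (c) and (d), with $\kappa$ exponentially small in $r$, follow from Weitz's theorems [15]: boundary conditions at distance $s$ affect an occupation probability by $e^{-\Omega(s)}$, and these probabilities can be approximated in polynomial time.

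In section 4, require in addition that every stretch of at most $M$ steps of an admissible walk be legal. The only new issue is that the path $\gamma'$ in lemma 2 must be legal. While it has a violating pair, replace the stretch between the two nodes by the edge joining them, and count this edge as a connector step.

Each run of retained steps is legal, so the replaced stretch contains a connector step or passes through a connector with no steps. The replacement therefore only enlarges or merges removed intervals. It does not increase $\sum_i\max(1,\text{length of connector }i)$, which is at most $m_0r$.

In the case of paths, every node preceding the end of the last connector remains within $r/2$ of $\{\gamma_0,\dots,\gamma_q\}$. So every $\gamma_{t_i}$ is within $r/2+1\le r$ of this set, and $t_i\le q+L$ still holds. All counts in lemma 2 are preserved, and the proofs of lemma 3 and theorem 1 apply.

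Now let $\lambda>\lambda_c$. We use the gadget of [12, 13, 8], balanced by [2, Lemma 8], which underlies [2, Corollary 3]. It is bipartite, has terminals on both sides, and has the same size and degree guarantees as before. Its terminal law is within $1\pm\delta$ of an equal mixture of two product laws. For $s=+1$, terminals on the two sides are occupied with probabilities $q^+$ and $q^-$, where $0<q^-<q^+<1$. For $s=-1$ these are interchanged.

Replace each edge between blocks by two edges, each joining the first side of one block to the second side of the other. This keeps the graph bipartite and gives a coupling $J_*$ with

$$e^{2J_*}=\frac{(1-q^+q^-)^2}{\big(1-(q^+)^2\big)\big(1-(q^-)^2\big)}>1.$$

Replace each field by a pendant node attached to a terminal. It contributes a factor $1+\lambda(1-q^\pm)$, which is a nonzero field on $s$ whose sign is determined by the side.

Put $u$ and the probes on the first side and $v$ on the second. Replace the majority test by a comparison of the occupied fraction with $(q^++q^-)/2$, and set $\mu=q^+-q^-$. The proofs of lemmas 5 and 6 and of theorem 3 now apply unchanged. $\square$

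## 8 Discussion

Below the threshold, correlation travels along paths that rarely return near their distant past. This is the picture behind Ornstein–Zernike theory on lattices [3]. Lemma 2 provides a version of it that needs no translation invariance or growth condition, and that allows a path to attract itself. Walks with finite memory were used in [11] to prove spatial mixing. Here they compute the correlations themselves.

Above the threshold, a covariance can record whether a cheap connecting fluctuation exists. Arbitrarily weak fields make this NP-hard, although at zero field the problem is tractable at every temperature [9]. The reduction says nothing about the complexity of #BIS itself, because it relies on exponentially small differences of partition functions.

Several questions remain. First, the exponent in theorem 1 is very large, owing to the choice of scale in lemma 2, so the result is not yet a practical bound. Second, we have not treated the threshold itself, or models whose fields are unbounded or whose couplings tend to zero. Finally, the Ising reduction uses fields of both signs. We leave open the complexity of distant covariances in a uniform positive field at low temperature.

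## References

[1] M. Aizenman, D. Barsky, and R. Fernández. The phase transition in a general class of Ising-type models is sharp. *Journal of Statistical Physics*, 47, 1987.

[2] J.-Y. Cai, A. Galanis, L.A. Goldberg, H. Guo, M. Jerrum, D. Štefankovič, and E. Vigoda. #BIS-hardness for 2-spin systems on bipartite bounded degree graphs in the tree non-uniqueness region. *Journal of Computer and System Sciences*, 82, 2016. Numbering as in arXiv:1311.4451.

[3] M. Campanino, D. Ioffe, and Y. Velenik. Ornstein–Zernike theory for finite range Ising models above $T_c$. *Probability Theory and Related Fields*, 125, 2003.

[4] C. Carlson, E. Davies, A. Kolla, and W. Perkins. Computational thresholds for the fixed-magnetization Ising model. In *STOC*, 2022.

[5] X. Chen, W. Feng, H. Guo, X. Zhang, and Z. Zou. Deterministic counting from coupling independence. In *FOCS*, 2025.

[6] Z. Chen, K. Liu, and E. Vigoda. Rapid mixing of Glauber dynamics up to uniqueness via contraction. In *FOCS*, 2020.

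[7] J. Ding, J. Song, and R. Sun. A new correlation inequality for Ising models with external fields. *Probability Theory and Related Fields*, 186, 2023. arXiv:2107.09243.

[8] A. Galanis, D. Štefankovič, and E. Vigoda. Inapproximability of the partition function for the antiferromagnetic Ising and hard-core models. *Combinatorics, Probability and Computing*, 25, 2016.

[9] L.A. Goldberg and M. Jerrum. Approximating pairwise correlations in the Ising model. *ACM Transactions on Computation Theory*, 11, 2019. arXiv:1810.05830.

[10] J. Liu and Y. Yin. Approximating #BIS in $\exp(\widetilde O(n^{1/3}))$ time. arXiv:2611.06657, 2026.

[11] R. Restrepo, J. Shin, P. Tetali, E. Vigoda, and L. Yang. Improved mixing condition on the grid for counting and sampling independent sets. *Probability Theory and Related Fields*, 156, 2013.

[12] A. Sly. Computational transition at the uniqueness threshold. In *FOCS*, 2010.

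[13] A. Sly and N. Sun. Counting in two-spin models on $d$-regular graphs. *Annals of Probability*, 42, 2014.

[14] J. van den Berg. A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. *Communications in Mathematical Physics*, 152, 1993.

[15] D. Weitz. Counting independent sets up to the tree threshold. In *STOC*, 2006.

[16] M. Welling and Y.W. Teh. Linear response algorithms for approximate inference in graphical models. *Neural Computation*, 16, 2004.
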